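# Computing the closest unstable matrix without non-negativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stable non-negative matrix, the closest unstable matrix in the max-norm and in the operator $\ell_\infty$- and $\ell_1$-norms is known explicitly. For a general real matrix, the distance to instability has a formula in the Euclidean norm, but its transfer to these three norms loses a factor equal to the dimension. We give a formula that determines this distance within the factor 11 in every operator norm. For the max-norm, it yields a randomized polynomial algorithm that finds an unstable matrix at most 20 times farther than the closest one. This is an approximate Kharitonov-type test for interval matrices with intervals of equal length. For the $\ell_\infty$- and $\ell_1$-norms, we reach the factor $1+\varepsilon$ in time $L^{O(1/\sqrt\varepsilon)}$, where $L$ is the input length. In these two norms the exact problem turns out to be NP-hard, and the exponent $1/\sqrt\varepsilon$ has the optimal order under the Gap Exponential Time Hypothesis.

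**Keywords:** real stability radius, Schur stability, interval matrix, operator norm, polyhedral norm, approximation scheme

**AMS 2010** *subject classification: 15A60, 93D09, 65F15, 68Q17*

## 1 Introduction

We study the smallest real perturbation that destroys the stability of a given real matrix $A$. A matrix is called stable if its spectral radius $\rho$ is less than one. We allow structured perturbations and consider the problem

$$r=\min\bigl\{\|\Delta\|:\ \Delta\in\mathbb R^{m\times p},\ \rho(A+B\Delta C)\ge 1\bigr\},\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is stable, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$. Feasible matrices $\Delta$ are called *destabilizing*, and $r$ is the *real stability radius* ($r=\infty$ if there are none). For $B=C=I$, this is the problem of the closest unstable matrix.

The norm in (1) is the operator norm between two normed spaces, $\mathcal X=\mathbb R^p$ and $\mathcal Y=\mathbb R^m$. Our main examples are:

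- the max-norm, which is the largest modulus of an entry ($\mathcal X=\ell_1$, $\mathcal Y=\ell_\infty$);
- the $\ell_\infty$-norm, which is the largest absolute row sum ($\mathcal X$ and $\mathcal Y$ are $\ell_\infty$);
- the $\ell_1$-norm, which is the largest absolute column sum ($\mathcal X$ and $\mathcal Y$ are $\ell_1$).

For $A\ge0$ and $B=C=I$, Nesterov and Protasov [17] solved (1) in these three norms; see also [10, 12]. In that case stability is lost at the eigenvalue 1 and the optimal perturbation has rank one. In the $\ell_\infty$-norm it changes a single column. Without non-negativity, stability can be lost anywhere on the unit circle, and all these conclusions fail. We obtain the following replacements for them.

1) *A formula for all operator norms.* Write $C(zI-A)^{-1}B=R+\mathrm iS$ with real matrices $R=R(z)$ and $S=S(z)$. Then

$$\frac1r\ \le\ \sup_{|z|=1}\ \min_{t\in\mathbb R}\Bigl\{\|R-tS\|+\sqrt{2(1+t^2)\,s_1(S)\,s_2(S)}\Bigr\}\ \le\ \frac{11}r,\tag{2}$$

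where $s_1(S)=\|S\|$, and $s_2(S)$ is the distance from $S$ to the matrices of rank at most one.

2) *A polynomial algorithm.* Suppose the norms are suitably normalized and one can efficiently find vectors attaining the norm of a real operator $\mathcal Y\to\mathcal X$ within a factor $\alpha$. Then (1) can be solved in polynomial time within the factor $11\alpha$. For the max-norm, this gives a randomized algorithm with the factor 20.

3) *An approximation scheme.* In the $\ell_\infty$-norm, it suffices to change $O(1/\sqrt\varepsilon)$ columns to come within the factor $1+\varepsilon$ of the optimum, and this order is sharp. Such a perturbation can be found in time $L^{O(1/\sqrt\varepsilon)}$. The same holds in the $\ell_1$-norm, with rows instead of columns.

4) *Lower bounds.* In these two norms, computing $r$ is NP-hard even for $B=C=I$. Under the Gap Exponential Time Hypothesis, the order of the exponent in 3) cannot be reduced.

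**Motivation.** The stability radius is the standard measure of robustness of a linear system [11, 18]. For complex perturbations it has a simple expression in any operator norm. However, the parameters of a model are usually real, and the real radius can exceed the complex one by an arbitrary factor [11].

In the Euclidean norm, the real radius was found by Qiu, Bernhardsson, Rantzer, Davison, Young, and Doyle [21]. In arbitrary norms, a formula is known when $m=1$ or $p=1$ [11]. For the Frobenius norm, there are local methods [9]. For the three polyhedral norms, the best general guarantee known to us comes from [21] and the equivalence of norms. For $B=C=I$ it has the factor $n$.

The max-norm is of special interest, since it describes interval matrices. Kharitonov's theorem [14] settles the stability of interval polynomials, while the corresponding problems for matrices are NP-hard [16, 20]. Ben-Tal and Nemirovski [3] approximate within a constant the largest radius that admits a common quadratic Lyapunov function, but this radius is only a lower bound for the true one. For general block-diagonal real perturbations, even the problem with fixed $z$ has no polynomial approximation unless P = NP [8]. We will see that a single block, measured in any operator norm, behaves much better.

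**Contents.** In Section 2 we prove (2). In Section 3 we turn the proof into an algorithm and apply it to the max-norm. The difficulty there is the global search in $z$, since the function under the supremum in (2) can be discontinuous. Section 4 contains the approximation scheme for the $\ell_\infty$- and $\ell_1$-norms, and Section 5 the matching lower bounds. The stabilizing problem is not considered in this paper.

**Notation.** Coordinates of a vector are denoted by $x^{(i)}$, and $e_i$ are the basis vectors. Perturbations $\Delta$ act from $\mathcal X$ to $\mathcal Y$. The real $p\times m$ matrices $P,R,S,E$ act from $\mathcal Y$ to $\mathcal X$. In both cases $\|\cdot\|$ is the corresponding operator norm, and $\|\cdot\|_2$ is the Euclidean one. For a real operator $T$, we put

$$s_1(T)=\|T\|,\qquad s_2(T)=\min\{\|T-T_1\|:\ \operatorname{rank}T_1\le1\}.$$

In all statements on complexity, the matrices $A,B,C$ are rational and $L$ is their total binary length. The algorithms return matrices with real algebraic entries.

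## 2 Distance to instability in an arbitrary operator norm

Let $G(z)=C(zI-A)^{-1}B$. For $z$ outside the spectrum of $A$, we have

$$\det(zI-A-B\Delta C)=\det(zI-A)\,\det(I-G(z)\Delta).$$

For a complex $p\times m$ matrix $G$, define

$$\mu(G)=\bigl(\min\{\|\Delta\|:\ \Delta\in\mathbb R^{m\times p},\ \det(I-G\Delta)=0\}\bigr)^{-1},$$

with $\mu(G)=0$ if there is no such $\Delta$. By continuity of the spectrum, a destabilizing perturbation can be scaled down until an eigenvalue lies on the unit circle. This gives the well-known identity

$$\frac1r=\max_{|z|=1}\mu(G(z)).\tag{3}$$

For $G=R+\mathrm iS$, we will compare $\mu(G)$ with

$$\Psi(G)=\min_{t\in\mathbb R}\Bigl\{\|R-tS\|+\sqrt{2(1+t^2)\,s_1(S)\,s_2(S)}\Bigr\}.$$

### 2.1 A guarantee of stability

We begin with a two-dimensional inequality of Weyl type; see [19] for the general theory.

**Lemma 1** *If a real operator $T$ on $\mathcal X$ has a non-real eigenvalue $\lambda$, then $|\lambda|^2\le2s_1(T)s_2(T)$.*

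**Proof:**
There is a real invariant plane $V$ with $\det T|_V=|\lambda|^2$. Let $[\cdot,\cdot]$ be the area form on $V$ whose maximum over pairs of unit vectors equals one, and let this maximum be attained at $a,b$.

Take an operator $T_1$ of rank at most one and a unit vector $u\in V$ with $T_1u=0$. Since $u=[u,b]\,a+[a,u]\,b$, we have $|[u,v]|\ge\frac12$ for $v=a$ or for $v=b$. Hence

$$\tfrac12|\lambda|^2\le|[Tu,Tv]|\le\|Tu\|\,\|Tv\|\le\|T-T_1\|\,\|T\|.\qquad\square$$

**Lemma 2** *For every $G$, we have $\mu(G)\le\Psi(G)$.*

**Proof:**
Let $\det(I-G\Delta)=0$ and $\tau=\|\Delta\|$. Fix $t$ and put $E=R-tS$, so that $G=E+(t+\mathrm i)S$. We have to show that

$$1-\tau\|E\|\le\tau\sqrt{2(1+t^2)s_1(S)s_2(S)}.$$

We may assume $\tau\|E\|<1$. Then the real operator $T=(I-E\Delta)^{-1}S\Delta$ is well defined, and

$$I-G\Delta=(I-E\Delta)\bigl(I-(t+\mathrm i)T\bigr).$$

So $T$ has the non-real eigenvalue $1/(t+\mathrm i)$. Moreover, $s_j(T)\le\tau s_j(S)/(1-\tau\|E\|)$ for $j=1,2$. Lemma 1 now gives the required inequality. □

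### 2.2 Destabilizing perturbations of rank two

We prove the converse estimate in a form suitable for computations.

**Definition 1** *Let $\beta\ge1$. A pair $(u,f)$ is $\beta$-norming for a real matrix $P$ if $u$ lies in the unit ball of $\mathcal Y$, $f$ lies in the unit ball of the dual space $\mathcal X^*$, and $|\langle f,Pu\rangle|\ge\|P\|/\beta$.*

For a pair $\pi=(u,f)$, we denote

$$S_\pi=\langle f,Su\rangle\,S-Suf^TS.$$

Up to a factor, this is the result of one step of Gaussian elimination with the pivot $\pi$. We also put $c_*=1+3\sqrt2$.

**Proposition 1** *Let $G=R+\mathrm iS$ and $\Psi(G)>0$. Let $\mathcal U=-\mathcal U$ and $\mathcal F$ be compact subsets of the unit balls of $\mathcal Y$ and $\mathcal X^*$. Assume that $\mathcal U\times\mathcal F$ contains*

*1) a $\beta$-norming pair for $R-tS$, for every $t\in\mathbb R$;*

*2) a $\beta$-norming pair $\pi$ for $S$, and a $\beta$-norming pair for $S_\pi$.*

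*Then there are matrices $U=(u_1,u_2)$ and $F=(f_1,f_2)$, with columns from $\mathcal U$ and $\mathcal F$, and a real $2\times2$ matrix $D$ such that*

$$\det(I-G\,UDF^T)=0,\qquad\|UDF^T\|\le2\|D\|_2\le\frac{2c_*\beta}{\Psi(G)}.$$

**Proof:**
For any choice of columns, the operators $U:\ell_2\to\mathcal Y$ and $F^T:\mathcal X\to\ell_2$ have norms at most $\sqrt2$. Hence $\|UDF^T\|\le2\|D\|_2$. Also,

$$\det(I-GUDF^T)=\det(I_2-G'D),\qquad G'=F^TGU.$$

Denote $|P|=\max\{|\langle f,Pu\rangle|:\ u\in\mathcal U,\ f\in\mathcal F\}$. Let $t$ minimize $|R-tS|$, and let $d$ be the minimal value.

Take $(u_1,f_1)=\pi$, and let $(u_2,f_2)$ be the $\beta$-norming pair for $S_\pi$. Put $S'=F^TSU$. Then $\det S'=\langle f_2,S_\pi u_2\rangle$. By the definition of $s_2$, we have $\|S_\pi\|\ge|\langle f_1,Su_1\rangle|\,s_2(S)$. Therefore $|\det S'|\ge s_1(S)s_2(S)/\beta^2$. With $h=\sqrt{(1+t^2)|\det S'|}$, we obtain

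$$\Psi(G)\le\beta\,(d+\sqrt2\,h).\tag{4}$$

*Case 1: $h>3d$.* In this case $d+\sqrt2h\le c_*(h-2d)$. By (4), it is enough to find $D$ with $\|D\|_2\le1/(h-2d)$.

Let $S'=Q_1\operatorname{diag}(\sigma_1,\sigma_2)Q_2^T$ be the singular value decomposition. Put $D_0=h^{-1}Q_2O_\theta Q_1^T$, where $O_\theta$ is the rotation by the angle $\theta$. Then

$$\det(S'D_0)=\frac1{1+t^2},\qquad\operatorname{tr}(S'D_0)=\frac{\sigma_1+\sigma_2}h\cos\theta .$$

Since $(\sigma_1+\sigma_2)/h\ge2/\sqrt{1+t^2}$, we can choose $\theta$ so that the trace equals $2t/(1+t^2)$. The eigenvalues of $S'D_0$ are then $1/(t\pm\mathrm i)$.

The entries of $E'=F^T(R-tS)U$ are at most $d$ in modulus, so $\|E'\|_2\le2d<h$. Put $D=D_0(I_2+E'D_0)^{-1}$. Then $\|D\|_2\le1/(h-2d)$, and the matrix

$$I_2-G'D=\bigl(I_2-(t+\mathrm i)S'D_0\bigr)(I_2+E'D_0)^{-1}$$

is singular.

*Case 2: $h\le3d$.* Now (4) gives $\Psi(G)\le c_*\beta d$. So $d>0$, and it is enough to find $D$ with $\|D\|_2\le1/d$. We choose new matrices $U$ and $F$.

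Consider the compact symmetric set $W=\{\langle f,Gu\rangle:\ u\in\mathcal U,\ f\in\mathcal F\}$ in $\mathbb C=\mathbb R^2$. Its support function at $(a,b)$ equals $|aR+bS|$, which is at least $ad$. Hence the real number $d$ belongs to the convex hull of $W$. It also lies on the supporting line with the normal $(1,-t)$. Therefore it is a convex combination of two points of $W$:

$$d=c_1\langle f_1,Gu_1\rangle+c_2\langle f_2,Gu_2\rangle,\qquad c_1,c_2\ge0,\quad c_1+c_2=1.$$

Form $U$, $F$, and $G'$ from these vectors. We argue as in Dines' theorem on two quadratic forms [6]. Put

$$v(\theta)=(\sqrt{c_1}\cos\theta,\ \sqrt{c_2}\sin\theta)^T,\qquad w(\theta)=v(\theta)^TG'v(\theta).$$

Then

$$w(\theta)+w(\theta+\tfrac\pi2)=d,\qquad\|v(\theta)\|_2^2+\|v(\theta+\tfrac\pi2)\|_2^2=1.$$

The imaginary parts of $w(\theta)$ and $w(\theta+\frac\pi2)$ are opposite, so both vanish for some $\theta$. For one of these two angles we have $v\ne0$ and $w\ge d\|v\|_2^2$. The real matrix $D=vv^T/w$ satisfies $\det(I_2-G'D)=0$ and $\|D\|_2\le1/d$. □

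**Theorem 1** *For arbitrary norms in $\mathcal X$ and $\mathcal Y$ and for every complex matrix $G$,*

$$\mu(G)\le\Psi(G)\le11\,\mu(G).$$

*Consequently, (2) holds for every stable matrix $A$.*

**Proof:**
The first inequality is Lemma 2. For the second one, apply Proposition 1 to the whole unit balls with $\beta=1$, and note that $2c_*<10.49$. Formula (2) follows from (3). □

**Example 1** If $G$ is real, then $\Psi(G)=\|G\|=\mu(G)$, and the optimal perturbation has rank one. Let $A\ge0$, $G=(I-A)^{-1}$, and let $e$ be the vector of ones. In the max-norm we get $\Psi(G)=\langle Ge,e\rangle$, and in the $\ell_\infty$-norm $\Psi(G)$ is the largest coordinate of $Ge$. These are the quantities of [17, Theorems 1 and 6].

If $G$ is one row or one column, then $s_2(S)=0$. In this case $\Psi(G)=\min_t\|R-tS\|$, which is the exact formula from [11].

**Example 2** The second term of $\Psi$ cannot be dropped. Take the $\ell_\infty$-norm and $G=\mathrm i\operatorname{diag}(1,\delta)$ with $0<\delta\le1$. The matrix $I-G\Delta$ is singular precisely when $S\Delta$ has the eigenvalues $\pm\mathrm i$. Then $\det\Delta=1/\delta$, so no perturbation of rank one works, and $\|\Delta\|\ge\delta^{-1/2}$. A multiple of the rotation by $\pi/2$ attains this bound. Thus $\mu(G)=\sqrt\delta$ and $\Psi(G)=\sqrt{2\delta}$, while a complex perturbation of norm one is enough.

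## 3 A polynomial algorithm and the case of max-norm

We use the following facts of real algebraic geometry [2, Chapters 13 and 14]. Consider $s\ge2$ polynomials of degree at most $d\ge2$ in $v$ real variables, with integer coefficients of binary length at most $b$. Each of the following can be done in time $b^{O(1)}(sd)^{O(v)}$.

- **(A)** List all vectors of signs $(+,0,-)$ that these polynomials take on $\mathbb R^v$.
- **(B)** Decide whether a system of equations and non-strict inequalities formed by them is solvable. If one of the polynomials attains its minimum on the solution set, find a minimizer with real algebraic coordinates.

In this section we assume that the norms of $\mathcal X$ and $\mathcal Y$ are normalized by

$$\|x\|_\infty\le\|x\|\le\|x\|_1.\tag{5}$$

This holds for all Hölder norms. It implies $\|P\|_{\max}\le\|P\|\le pm\|P\|_{\max}$.

An *$\alpha$-oracle* is a polynomial algorithm that finds a rational $\alpha$-norming pair for any rational matrix. We may assume $\alpha\le pm$, since the largest entry of the matrix already gives this factor.

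The next lemma removes the search in $z$. It shows that one short list of pairs serves a whole algebraic family of matrices.

**Lemma 3** *Let the entries of $P(\xi)$ be rational polynomials in at most four real variables, given by their full lists of coefficients. Using an $\alpha$-oracle, one can find in polynomial time a list that contains an $(\alpha/0.96)$-norming pair for $P(\xi)$, for every $\xi$.*

**Proof:**
Let $P_1,\dots,P_{pm}$ be the entries, and let $K=\lceil50\alpha pm\rceil$. Apply (A) to all polynomials $KP_a-jP_b$ with integer $|j|\le K$.

The sign vector at $\xi$ tells whether $P(\xi)=0$, in which case any pair is norming. Otherwise, it determines an entry $P_b$ of the largest modulus. It also determines integers $j_a$ such that $|P_a/P_b-j_a/K|\le1/K$ for all $a$. Let $Q$ be the matrix with the entries $j_a/K$. For each sign vector, we put in the list the pair $(u,f)$ returned by the oracle for $Q$.

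The matrix $\hat P=P(\xi)/P_b(\xi)$ satisfies $\|\hat P\|\ge1$ and $\|\hat P-Q\|\le1/(50\alpha)$. Therefore

$$|\langle f,\hat Pu\rangle|\ \ge\ \frac{\|\hat P\|}\alpha-2\|\hat P-Q\|\ \ge\ 0.96\,\frac{\|\hat P\|}\alpha.\qquad\square$$

Denote

$$\tilde G(z)=|\det(zI-A)|^2\,G(z)=\tilde R(z)+\mathrm i\tilde S(z).$$

The entries of $\tilde R$ and $\tilde S$ are polynomials in $\operatorname{Re}z$ and $\operatorname{Im}z$ of degree at most $2n$. They are computable in polynomial time.

**Algorithm 1**

1. Apply Lemma 3 to the family $a\tilde R(z)+b\tilde S(z)$, where $a,b\in\mathbb R$ and $z\in\mathbb C$.
2. For every pair $\pi$ found in Step 1, apply Lemma 3 to the family $\tilde S(z)_\pi$.
3. Let $\mathcal U$ consist of all vectors $\pm u$, and $\mathcal F$ of all vectors $f$, from these lists.
4. For all $U=(u_1,u_2)$ and $F=(f_1,f_2)$ with columns in $\mathcal U$ and $\mathcal F$, solve the problem
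$$\|D\|_2\to\min:\qquad\det(zI-A-BUDF^TC)=0,\quad|z|=1,\quad D\in\mathbb R^{2\times2}.$$
5. Return $\Delta=UDF^T$ with the smallest $\|D\|_2$. If all problems are infeasible, return $r=\infty$.

**Theorem 2** *Assume (5) and let an $\alpha$-oracle be given. Then Algorithm 1 runs in polynomial time and decides whether $r$ is finite. If so, it returns a destabilizing perturbation of rank at most two with $\|\Delta\|\le11\alpha r$.*

**Proof:**
The lists have polynomial length. The inequality $\|D\|_2\le\nu$ means that $\nu\ge0$ and that $\nu^2I_2-D^TD$ has non-negative trace and determinant. So each problem in Step 4 has seven real variables and is solved in polynomial time by (B). Every feasible point gives a destabilizing perturbation.

Let $r<\infty$, and let $z$ attain the maximum in (3). By Lemma 2, $\Psi(G(z))\ge1/r$. Multiplying a matrix by a positive number does not change its norming pairs. Hence $\mathcal U$ and $\mathcal F$ satisfy the assumptions of Proposition 1 for $G(z)$, with $\beta=\alpha/0.96$. For the returned perturbation, we conclude that

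$$\|\Delta\|\le2\|D\|_2\le2c_*\beta r<11\alpha r.\qquad\square$$

**Corollary 1** *Let $A$ be a stable rational matrix. There is a randomized polynomial algorithm that finds an unstable real matrix $X$ with the following property. With probability at least $0.99$, all real matrices $Y$ such that $\|Y-A\|_{\max}<\frac1{20}\|X-A\|_{\max}$ are stable.*

**Proof:**
For the max-norm, $\|P\|$ is the maximum of $\langle f,Pu\rangle$ over vectors with coordinates $\pm1$. The randomized polynomial algorithm of Alon and Naor [1] finds such vectors with expected value at least $0.56\|P\|$. The value never exceeds $\|P\|$. So independent repetitions give a $1.8$-norming pair with exponentially small probability of failure. Finally, $11\cdot1.8<20$. □

Thus the stability of an interval matrix is checked, up to a constant factor in its size, on polynomially many four-parameter families. With diagonal $B$ and $C$, the same holds for intervals of lengths $b_ic_j$.

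The oracle in Theorem 2 cannot be avoided.

**Proposition 2** *Let $\mathcal X$ and $\mathcal Y$ carry Hölder norms, let $B=C=I$, and let $A=\begin{pmatrix}0&MP\\0&0\end{pmatrix}$, where $P$ is real and $M>0$. Then $\bigl|\frac1r-M\|P\|\bigr|\le n$.*

**Proof:**
We have $G(z)=z^{-1}I+z^{-2}A$, where $\|A\|=M\|P\|$ and $\|I\|\le n$ as operators from $\mathcal Y$ to $\mathcal X$. Hence $1/r\ge\mu(G(1))=\|I+A\|\ge M\|P\|-n$.

For the other bound, extend both norms to complex vectors as $\max_\theta\|\operatorname{Re}(e^{\mathrm i\theta}x)\|$. Real operators keep their norms. So the equality $x=G(z)\Delta x$, with $x\ne0$ and $|z|=1$, implies $1\le(n+M\|P\|)\|\Delta\|$. □

Taking $M$ large, we see that approximating $r$ is at least as hard as approximating $\|P\|$. For the max-norm, the latter is NP-hard within any constant below $\pi/2$ [4]. So the factor 20 cannot be brought close to one unless NP has randomized polynomial algorithms.

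## 4 Approximation scheme in $\ell_\infty$- and $\ell_1$-norms

Transposition turns one of these norms into the other, so we consider the $\ell_\infty$-norm only.

### 4.1 How many columns have to be changed

We regard the coordinates of an eigenvector as points of the plane, as in the theory of eigenvalues of stochastic matrices [13]. For $x\in\mathbb C^p$ and $J\subset\{1,\dots,p\}$, denote

$$K_J=\operatorname{Conv}\{\pm x^{(j)}:\ j\in J\}\subset\mathbb C,\qquad K=K_{\{1,\dots,p\}}.$$

A vector $y$ has the form $\Delta x$, where $\Delta$ is real, $\|\Delta\|_\infty\le\tau$, and all columns of $\Delta$ outside $J$ vanish, if and only if all coordinates of $y$ lie in $\tau K_J$.

The next lemma follows the argument of Bronshtein and Ivanov [5].

**Lemma 4** *For every even $k\ge4$, there is a set $J$ with $|J|\le k$ and $(1-15/k^2)K\subset K_J$. There is also a set $J$ with $|J|\le2$ and $K\subset2K_J$.*

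**Proof:**
If $K$ is a segment, one index suffices. Otherwise, take two coordinates spanning a parallelogram of the largest area. By Cramer's rule, every other coordinate is their combination with coefficients in $[-1,1]$. This proves the second claim.

For the first claim, let $\mathbb D$ be the unit disc. By John's theorem, after a linear change of variables in the plane we have $\mathbb D\subset K\subset\sqrt2\,\mathbb D$. The boundary of $K+\mathbb D$ has length at most $2\pi(1+\sqrt2)$. Mark $k$ equally spaced points on it. They form $k/2$ antipodal pairs.

Each marked point has the form $a'+\nu'$, where $a'$ is on the boundary of $K$ and $\nu'$ is an outer unit normal at $a'$. The point $a'$ is a convex combination of two vertices of $K$. Hence all these points $a'$ lie in $K_J$ for some $J$ with $|J|\le k$.

Take a unit vector $\nu$, and let $a$ maximize $\langle\cdot,\nu\rangle$ on $K$. The point $a+\nu$ is within the distance $\pi(1+\sqrt2)/k$ of a marked point $a'+\nu'$. Since $\langle a-a',\nu'\rangle\le0$, we get

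$$\langle a-a',\nu\rangle\le\langle a-a',\nu-\nu'\rangle\le\tfrac14\|(a+\nu)-(a'+\nu')\|_2^2\le\frac{15}{k^2}.$$

As $\langle a,\nu\rangle\ge1$, the support function of $K_J$ is at least $1-15/k^2$ times that of $K$. □

**Theorem 3** *Let $r<\infty$ in the $\ell_\infty$-norm. For every even $k\ge4$, there is a destabilizing perturbation with at most $k$ nonzero columns and with norm at most $r/(1-15/k^2)$. There is also one with at most two nonzero columns and with norm at most $2r$.*

**Proof:**
Let $\Delta$ be optimal, and let $x=G(z)\Delta x$ with $x\ne0$ and $|z|=1$. The coordinates of $\Delta x$ lie in $rK$. By Lemma 4, they lie in $\tau K_J$, where $\tau$ is the stated bound. So $\Delta'x=\Delta x$ for a real matrix $\Delta'$ supported on the columns $J$, with $\|\Delta'\|_\infty\le\tau$. Then $x=G(z)\Delta'x$. □

### 4.2 Exact solution for a fixed set of columns

Restricting $\Delta$ to the columns $J$ is the same as keeping only the rows $J$ of $C$. The restricted problem is still non-convex, and it has $m|J|$ unknowns. Nevertheless, it can be solved exactly.

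**Proposition 3** *If $C$ has $k$ rows, then problem (1) in the $\ell_\infty$-norm can be solved exactly in time $L^{O(k)}$.*

**Proof:**
Enumerate the $m\times k$ matrices $\pm e_ie_j^T$ as $Z_1,\dots,Z_{2mk}$. Let $I_i$ be the set of those indices $a$ for which $Z_a$ is supported in the $i$th row. The unit ball of the $\ell_\infty$-norm consists of the matrices

$$Z(\lambda)=\sum_a\lambda_aZ_a,\qquad\lambda\ge0,\qquad\sum_{a\in I_i}\lambda_a=1\quad(i=1,\dots,m).\tag{6}$$

We show that an optimal $\lambda$ can be chosen with a small support taken from a short list.

Suppose $r<\infty$. Fix an optimal $\Delta$, a number $z$ with $|z|=1$, and a nonzero $x\in\mathbb C^k$ with $x=G(z)\Delta x$. Conditions (6), together with the equation $G(z)Z(\lambda)x=x/r$, define a nonempty polytope. For every $\lambda$ in this polytope, $rZ(\lambda)$ is optimal. The polytope is cut from the non-negative orthant by $m+2k$ real equations. So each of its vertices has at most $m+2k$ positive coordinates.

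For all but finitely many real $t$, the linear function $\sum_at^a\lambda_a$ takes different values at different vertices. Fix such a $t$, and let $\lambda^*$ be the unique maximizer. We use strict complementarity in linear programming [22, §7.9], and let $\xi\in\mathbb C^k$ be the suitably scaled multiplier of the complex equation. It follows that, for every $i$, the support of $\lambda^*$ in $I_i$ is exactly the set of indices $a\in I_i$ maximizing

$$q_a=t^a+\operatorname{Re}\bigl(\xi^T\tilde G(z)Z_ax\bigr).$$

The functions $q_a$ are polynomials of degree $L^{O(1)}$ in the $4k+3$ real variables $(t,z,x,\xi)$. By (A), we can list all sign vectors of the differences $q_a-q_b$ in time $L^{O(k)}$. Each sign vector determines a candidate support, and the support of $\lambda^*$ is among the candidates.

Keep the candidates with at most $m+2k$ elements. On such a support, the vectors $\lambda$ satisfying (6) depend on at most $2k$ parameters. By (B), the problem

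$$\tau\to\min:\qquad\det\bigl(zI-A-\tau BZ(\lambda)C\bigr)=0,\quad|z|=1,\quad\tau\ge0,$$

over these $\lambda$ is solved in time $L^{O(k)}$.

Every feasible point gives a destabilizing perturbation of norm at most $\tau$, and the support of $\lambda^*$ gives $\tau=r$. So the best candidate solves (1). If all the problems are infeasible, then $r=\infty$. □

**Theorem 4** *In the $\ell_\infty$- and $\ell_1$-norms, for every $\varepsilon\in(0,1]$, one can find in time $L^{O(1/\sqrt\varepsilon)}$ a destabilizing perturbation of norm at most $(1+\varepsilon)r$, or establish that $r=\infty$.*

**Proof:**
Let $k=2\lceil3/\sqrt\varepsilon\,\rceil$, so that $(1-15/k^2)^{-1}\le1+\varepsilon$. Apply Proposition 3 to every set of $\min\{k,p\}$ columns and take the best result. The bound follows from Theorem 3. □

**Remark 1** *Theorems 1–4 and Corollary 1 also hold for Hurwitz stability. One replaces the equation $|z|=1$ by $\operatorname{Re}z=0$ in the statements and in the proofs.*

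## 5 Lower complexity bounds in $\ell_\infty$- and $\ell_1$-norms

In this section $B=C=I$. We first encode a Boolean formula in a complex matrix $H$. Then we realize $H$ as the dominant block of the resolvent of a real stable matrix.

### 5.1 The construction

Take a 3-CNF formula whose clauses are split into $N$ groups, each of at most $g$ clauses. Put

$$\zeta_t=\frac{N+\mathrm it}{N-\mathrm it},\qquad t=1,\dots,N.$$

These numbers have modulus one, and their arguments $2\arctan(t/N)$ lie in $(0,\pi/2]$. The angle between any two of the lines $\mathbb R\zeta_t$ is at least $1/N$.

A *block* is an unordered pair $b=\{l,l'\}$ of groups, where $l=l'$ is allowed. Its variables are those that occur in both groups. They have at most $q=8^g$ assignments. To each assignment $\omega$ of these variables we attach a row $h_{b,\omega}\in\{\pm1\}^q$ of the Sylvester–Hadamard matrix, different for different $\omega$.

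The columns of $H$ are indexed by triples $(t,b,j)$, where $t\le N$, $b$ is a block, and $j\le q$. The rows are indexed by pairs $(l,\sigma)$, where $\sigma$ is an assignment to the variables of the group $l$ that satisfies this group. For a vector $y$, we define

$$a_{b,\omega}=\frac1{Nq}\sum_{t,j}\bar\zeta_t\,h_{b,\omega}^{(j)}\,y^{(t,b,j)},\qquad(Hy)^{(l,\sigma)}=\frac{\zeta_l}N\sum_{l'=1}^Na_{\{l,l'\},\sigma}.\tag{7}$$

Here and below, an assignment in a subscript is restricted to the variables of the block.

The moduli in each row of $H$ sum to one. Moreover, Bessel's inequality gives

$$\sum_\omega|a_{b,\omega}|^2\le1\qquad\text{whenever }\|y\|_\infty\le1.\tag{8}$$

Write $H=R+\mathrm iS$. For an integer $M\ge7$, put $\gamma=1-1/M$ and

$$A=\begin{pmatrix}0&MR&MS&0\\0&0&I&0\\0&-\gamma I&0&MI\\0&0&0&0\end{pmatrix}.\tag{9}$$

This rational matrix has the eigenvalues $0$ and $\pm\mathrm i\sqrt\gamma$, so it is stable. Let $\hat H$ be the matrix of the same size with $H$ in the position $(1,4)$ and zeros elsewhere.

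**Lemma 5** *The $(1,4)$ block of $G(\mathrm i)$ equals $M^3H$. If $|z|=1$ and $\operatorname{Im}z\ge0$, then there is a number $\varphi$ with $|\varphi|\le1$ such that*

$$\|M^{-3}G(z)-\varphi\hat H\|_\infty\le7/M.$$

**Proof:**
Let $\|w\|_\infty\le1$. Solving $(zI-A)x=w$ by blocks, we get $x_4=w_4/z$ and

$$x_2=\frac{zw_2+w_3+Mx_4}{z^2+\gamma},\qquad x_3=\frac{-\gamma w_2+z(w_3+Mx_4)}{z^2+\gamma},\qquad x_1=\frac{w_1+M(Rx_2+Sx_3)}z.$$

Put $\varphi=1/(Mz^2(z^2+\gamma))$. Since $|z^2+\gamma|\ge1/M$, we have $|\varphi|\le1$. For $z=\mathrm i$ we have $\varphi=1$.

The part of $x_1$ that depends on $w_4$ equals $M^3\varphi\,(R+zS)w_4$, which proves the first claim. The rest of $x_1$, as well as each of $x_2,x_3,x_4$, has norm at most $5M^2$.

Finally, $|z-\mathrm i|\le|z^2+1|\le2|z^2+\gamma|$, and so $|\varphi|\,|z-\mathrm i|\le2/M$. Hence replacing $R+zS$ by $H$ adds an error of at most $2M^2$. □

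**Proposition 4** *Let $0<\delta\le1$ and $M\ge90N^2/\delta$. The matrix (9) has the following properties.*

*1) If the formula is satisfiable, then $r\le M^{-3}$.*

*2) If $\Delta$ is destabilizing and $\|\Delta\|_\infty\le(1+\frac1M)M^{-3}$, then $\Delta$ has more than $(1-\delta)N$ nonzero columns, and some assignment satisfies more than $(1-\delta)N$ groups.*

**Proof:**
1) Let $\sigma$ satisfy the formula. Put $y^{(t,b,j)}=\zeta_th_{b,\sigma}^{(j)}$ and $x=Hy$. By (7), $a_{b,\sigma}=1$ for all $b$, and $x^{(l,\sigma)}=\zeta_l$ for all $l$. So every coordinate of $y$ equals a coordinate of $x$ up to sign. Hence $y=\Delta_0x$ for a real matrix $\Delta_0$ of norm one, and $\det(I-H\Delta_0)=0$.

Place $M^{-3}\Delta_0$ in the position $(4,1)$ of a zero matrix. By Lemma 5, this perturbation creates the eigenvalue $\mathrm i$.

2) After scaling $\Delta$ down and taking complex conjugates if necessary, we have $x=G(z)\Delta x$ with $|z|=1$, $\operatorname{Im}z\ge0$, and $\|x\|_\infty=1$. Let $J$ be the set of nonzero columns of $\Delta$, and let $y=M^3(1+\frac1M)^{-1}\Delta x$. All coordinates of $y$ lie in $K_J$, which is contained in the unit disc. By Lemma 5,

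$$\|x-\varphi\hat Hy\|_\infty\le\frac1M+\Bigl(1+\frac1M\Bigr)\frac7M\le\frac9M\le\eta,\qquad\eta=\frac\delta{10N^2}.\tag{10}$$

We first show that $K_J$ is close to the unit circle in many directions. Apply (7) to the fourth block of $y$. Since $x$ has a coordinate of modulus one, (10) shows that $|a_{b,\omega}|\ge1-\eta$ for some $b$ and $\omega$. We can write

$$a_{b,\omega}=\frac1N\sum_t\bar\zeta_t\kappa_t=e^{\mathrm i\psi}|a_{b,\omega}|,\qquad\kappa_t\in K_J.$$

The non-negative numbers $1-\operatorname{Re}(e^{-\mathrm i\psi}\bar\zeta_t\kappa_t)$ have sum at most $N\eta$. So fewer than $\delta N$ of them exceed $1/(10N^2)$. For each of the remaining $t$, there is an index $j_t\in J$ with

$$\bigl|\operatorname{Re}\bigl(e^{-\mathrm i\psi}\bar\zeta_t\,x^{(j_t)}\bigr)\bigr|\ \ge\ 1-\frac1{10N^2}\ >\ \cos\frac1{2N}.\tag{11}$$

Thus the lines $\mathbb Rx^{(j_t)}$ and $\mathbb Re^{\mathrm i\psi}\zeta_t$ form an angle smaller than $1/(2N)$. Hence the indices $j_t$ are distinct, and $|J|>(1-\delta)N$.

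We now decode these indices. By (10) and (11), $|(\hat Hy)^{(j_t)}|\ge1-1/(5N^2)$. In particular, $j_t$ is a row $(l,\sigma)$ of $H$. By (7), for every $l'$ we have

$$|a_{\{l,l'\},\sigma}|\ge1-\frac1{5N}\ge0.8.$$

By (8), each block has at most one assignment with this property. The blocks $\{l,l\}$ show that our rows belong to different groups. The other blocks show that their assignments agree on all common variables. Together, these assignments satisfy more than $(1-\delta)N$ groups. □

### 5.2 Sharpness of the approximation scheme

We use the Gap Exponential Time Hypothesis (Gap-ETH) [7, 15] in the following form. There are constants $\delta_0,c_0>0$ such that no algorithm running in time $O(2^{c_0T})$ distinguishes satisfiable 3-CNF formulas with $T$ clauses from those in which every assignment violates at least $\delta_0T$ clauses.

We say that an algorithm has *accuracy $\varepsilon$* if it returns a number in $[r,(1+\varepsilon)r]$.

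**Theorem 5** *Consider problem (1) with $B=C=I$ in the $\ell_\infty$-norm.*

*1) Computing $r$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, accuracy $\varepsilon$ cannot be reached in time polynomial in $L$ and $1/\varepsilon$.*

*2) Under Gap-ETH, there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, accuracy $\varepsilon$ cannot be reached in time $O(L^{c/\sqrt\varepsilon})$.*

*3) There is $c'>0$ such that, for every sufficiently small $\varepsilon$ and some stable matrix $A$, every destabilizing perturbation of norm at most $(1+\varepsilon)r$ has at least $c'/\sqrt\varepsilon$ nonzero columns.*

*The same is true in the $\ell_1$-norm, with rows instead of columns.*

**Proof:**
1) Let each clause form its own group, and take $\delta=1/N$ and $M=90N^3$. The matrix (9) is constructed in polynomial time. By Proposition 4, $r\le M^{-3}$ if the formula is satisfiable, and $r>(1+\frac1M)M^{-3}$ otherwise. So accuracy $1/M$ decides satisfiability.

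2) Put $\delta=\delta_0/2$. Take the largest $N$ such that $M=\lceil90N^2/\delta\rceil\le1/\varepsilon$. Then $N=\Theta(1/\sqrt\varepsilon)$.

Split $T\ge N$ clauses into $N$ groups of at most $g=\lceil T/N\rceil\le2T/N$ clauses. An assignment violating $\delta_0T$ clauses violates at least $\delta N$ groups. By Proposition 4, accuracy $\varepsilon$ distinguishes the two cases of Gap-ETH.

For fixed $N$, both the length $L$ of the matrix (9) and the time of its construction are $O(2^{c_1T/N})$, with an absolute constant $c_1$. Hence $L^{c/\sqrt\varepsilon}=O(2^{c_2cT})$, where $c_2$ does not depend on $\varepsilon$. For $c<c_0/c_2$ and small $\varepsilon$, this contradicts Gap-ETH.

3) Take the largest $N$ such that $M=180N^2\le1/\varepsilon$. Apply both parts of Proposition 4, with $\delta=\frac12$, to any satisfiable formula with $N$ groups. □

## 6 Conclusion

For the closest unstable matrix, non-negativity is needed for exact formulas, but not for global approximation. In every operator norm, the real stability radius is determined by (2) within an absolute constant. Under the normalization (5), its approximation reduces in polynomial time to finding approximately norming pairs of real matrices.

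In the $\ell_\infty$-norm, the rule of changing one column, valid for non-negative matrices, is replaced by a sharp trade-off. The accuracy $\varepsilon$ needs $\Theta(1/\sqrt\varepsilon)$ columns in the worst case. Under Gap-ETH, it needs time $L^{\Theta(1/\sqrt\varepsilon)}$.

Two questions remain open. The first is the best factor for the max-norm, where our upper bound is 20 and the hardness bound is $\pi/2$. The second is practical efficiency: our algorithms rely on real algebraic geometry, have polynomial bounds of high degree, and have not been implemented.
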